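# On the Sample Complexity of Weakly Convex Meta-Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much data is needed to meta-learn tasks with nearby optimal models when the loss is Lipschitz, weakly convex and possibly non-smooth. We determine the minimax excess transfer risk up to a universal constant, jointly in the number of tasks $m$, the sample size per task $n$, the dimension $d$, the spread of the tasks and the parameters of the loss. The rate appears to be new even for a single task. It is dimension-free above an accuracy threshold set by the non-convexity. Below the threshold, the dimension of the shared model is paid for by the pooled sample size $mn$.

We then show that pre-training cannot in general achieve this pooling. In the few-shot regime, a meta-learner that keeps only a $b$-bit model needs $\Omega(d/\log b)$ tasks to get below the threshold, however much data each training task provides. We give an algorithm with the same dependence on $b$. For convex losses, in contrast, a single vector attains the minimax rate. Finally, we obtain the minimax rate of adversarially robust meta-learning.

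## 1 Introduction

A learner with few examples of a new task can still do well if it has seen many related tasks. The usual approach is to summarize the earlier tasks in a pre-trained model and fine-tune it on the new one. MAML [Finn et al., 2017], Reptile [Nichol et al., 2018] and the proximal methods of Zhou et al. [2019] and Rajeswaran et al. [2019] all have this form. When the loss is convex and the optimal models of the tasks are close together, such methods have guarantees that do not depend on the dimension [Denevi et al., 2019, Khodak et al., 2019].

Practical losses are rarely convex, and adversarial training also makes them non-smooth. Wang and Arora [2024] proposed weak convexity as a setting for meta-learning that covers both features. They study the generalization gap of proximal meta-learning through uniform meta-stability, aiming at bounds in terms of the total sample size $mn$. Their excess risk analysis is limited to convex losses, and they leave lower bounds open.

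Three basic questions therefore remain. How small can the transfer risk be for weakly convex losses? Do all $mn$ training examples count, or only the $m$ tasks? Is a pre-trained model enough to carry what these examples reveal? We address all three.

1. We prove that the minimax excess transfer risk is $\Theta(R(\sigma,n)+R(D,mn))$. Here $\sigma$ is the spread of the tasks, $D$ is the radius of the domain, and $R(r,N)$ is the minimax rate for one task with $N$ examples on a domain of radius $r$. For $G$-Lipschitz, $\rho$-weakly convex losses with $\rho r\le G$, we show that
$$R(r,N)\asymp\frac{Gr}{\sqrt N}+\min\Big\{\rho r^2,\ \sqrt{\frac{\rho Gr^3d}{N}}\Big\}.$$
The full theorem covers every $\rho\ge0$ and has no logarithmic gaps. Table 1 lists special cases.

2. We determine the trade-off between the number of tasks and the size of the pre-trained model. Suppose $\rho D\ge G$ and $n\le d/16$, and let the tasks be close enough for excess risk $\alpha GD$ to be attainable. A $b$-bit model needs
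$$m\asymp \frac{d}{\alpha\min\{\alpha n,\ \log b\}}$$
tasks to reach this risk, up to a factor $\log(1/\alpha)$, for all $b\ge(d/\alpha)^4$.

3. We give the minimax rate of adversarially robust meta-learning with smooth losses, which identifies the statistical price of robustness.

| Loss | Adaptation, $R(\sigma,n)$ | Meta-training, $R(D,mn)$ |
|---|---|---|
| convex | $\frac{\sigma}{\sqrt n}$ | $\frac1{\sqrt{mn}}$ |
| $\rho$-smooth | $\frac{\sigma}{\sqrt n}+\rho\sigma^2\min\{1,\sqrt{d/n}\}$ | $\frac1{\sqrt{mn}}+\rho\min\{1,\sqrt{d/(mn)}\}$ |
| $\rho$-weakly convex | $\frac{\sigma}{\sqrt n}+\min\{\rho\sigma^2,\sqrt{\rho\sigma^3d/n}\}$ | $\frac1{\sqrt{mn}}+\min\{\rho,\sqrt{\rho d/(mn)}\}$ |

Table 1: Up to constants, the minimax excess transfer risk is the sum of the two columns. Here $G=D=1$ and $\rho\le1$.

### 1.1 Related Work

**Convex and Weakly Convex Learning.** Regularized empirical risk minimization (RERM) learns convex Lipschitz losses at a dimension-free rate because it is stable [Bousquet and Elisseeff, 2002, Shalev-Shwartz et al., 2010]. Feldman [2016] shows that unregularized ERM can need $\Omega(d)$ examples, and Carmon et al. [2024] show that $\tilde{\mathcal O}(d/\epsilon+1/\epsilon^2)$ suffice. We borrow Feldman's construction with exponentially many spherical caps. From Carmon et al. we borrow the decomposition of the loss into a linear part and a non-negative Bregman remainder. For weakly convex losses, most guarantees concern stationarity [Davis and Drusvyatskiy, 2019, Lei, 2023, Li and Pan, 2026], whereas ours concern excess risk.

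**Upper Bounds for Meta-Learning.** We use the model of Baxter [2000]. For convex losses, Denevi et al. [2019] obtain the rate $\tilde{\mathcal O}(\sigma/\sqrt n+1/\sqrt m)$. Convex multi-task regret bounds of the pooled order $1/\sqrt{mn}$ are known [Denevi et al., 2020, Cesa-Bianchi et al., 2022]. We include a short proof for the convex case because we need a version that outputs a single vector. Pooled rates for representation learning hold under task-diversity assumptions [Du et al., 2021], which we do not make. Adding the test task to a multi-task learner is a known reduction; see Aliakbarpour et al. [2024].

**Lower Bounds for Meta-Learning.** Khodak et al. [2019] give a lower bound on task-averaged regret for convex losses. Lucas et al. [2021] treat parameter estimation, and Konobeev et al. [2021] treat Gaussian linear regression. Saunshi et al. [2020] give lower bounds for particular initialization-based methods, and Chen et al. [2022] prove memory lower bounds for continual learning. Our lower bounds hold for every adaptation rule, and they relate model size to the number of tasks.

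## 2 Problem Setup and Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $\Pi_{\mathcal W}$ for projection onto $\mathcal W$, and $x_+=\max\{x,0\}$. Logarithms are natural. The symbols $\lesssim,\gtrsim,\asymp$ hide only universal constants. Ties are broken by fixed measurable rules.

**Losses.** A *problem* consists of a closed convex set $\mathcal W\subset\mathbb R^d$ inside the ball of radius $D$ about the origin, an example space $\mathcal Z$, and a loss $\ell(w,z)$. On an open convex neighborhood of $\mathcal W$, each $\ell(\cdot,z)$ is $G$-Lipschitz and $\rho$-weakly convex, meaning that $\ell(\cdot,z)+\frac\rho2\|\cdot\|^2$ is convex.

To treat smooth and non-smooth losses together, we fix $\nu\in[0,2G]$ and require
$$\|g-g'\|\le\rho\|w-w'\|+\nu\qquad\text{for all } g\in\partial\ell(w,z),\ g'\in\partial\ell(w',z).\tag{1}$$
This is the approximate smoothness of Xiao et al. [2022]. For $\nu=2G$ it imposes nothing, so we recover all Lipschitz weakly convex losses. For $\nu=0$ it says that the loss is $\rho$-smooth.

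**Tasks.** A task is a distribution $\mathcal D$ on $\mathcal Z$. We write $L(u,\mathcal D)$ for the expected loss, $L(u,\mathcal S)$ for the average loss on a sample, and
$$\mathcal E(u,\mathcal D)=L(u,\mathcal D)-\min_{u'\in\mathcal W}L(u',\mathcal D).$$
A task distribution $\mu$ has *spread* at most $\sigma\in[0,D]$ if there are $w_*\in\mathcal W$ and minimizers $u_*(\mathcal D)$ of $L(\cdot,\mathcal D)$ such that $\mathbb E_{\mathcal D\sim\mu}\|u_*(\mathcal D)-w_*\|^2\le\sigma^2$.

**Meta-Learning.** The meta-sample $\mathbf S=\{\mathcal S_j\}_{j=1}^m$ consists of samples $\mathcal S_j\sim\mathcal D_j^n$ from independent tasks $\mathcal D_j\sim\mu$. We write $u_j^*=u_*(\mathcal D_j)$. Given $\mathbf S$ and a sample $\mathcal S\sim\mathcal D^n$ from a new task $\mathcal D\sim\mu$, a possibly randomized algorithm returns $\mathcal A(\mathbf S)(\mathcal S)\in\mathcal W$. The *minimax excess transfer risk* is
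$$\mathfrak M=\sup_{\text{problems}}\ \inf_{\mathcal A}\ \sup_{\mu\text{ of spread}\le\sigma}\ \mathbb E\,\mathcal E\big(\mathcal A(\mathbf S)(\mathcal S),\mathcal D\big).$$

We say that $\mathcal A$ uses a *$b$-bit pre-trained model* if it first maps $\mathbf S$ to a string in $\{0,1\}^b$ and then adapts using only this string and $\mathcal S$. Both stages are otherwise unrestricted. The minimax risk over such algorithms is denoted $\mathfrak M_b$.

Our basic adaptation rule is the proximal update
$$u(w,\mathcal S)\in\operatorname*{argmin}_{u\in\mathcal W}\ L(u,\mathcal S)+\frac\lambda2\|u-w\|^2.\tag{2}$$
For $0<s\le D$, we fix an $s$-net $\mathcal N_s\subset\mathcal W$ with $\log|\mathcal N_s|\le d\log(3D/s)$.

## 3 Minimax Transfer Risk

Two quantities describe a loss at scale $r$:
$$\omega_r=\min\{\rho r^2,\ Gr\},\qquad h_r=\omega_r+\nu r.$$
Up to constants, they bound how far the loss can fall below, and rise above, a tangent plane within distance $r$. Define
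$$R(r,N)=\frac{Gr}{\sqrt N}+\min\Big\{\omega_r,\ \sqrt{\frac{\omega_rh_r\,d}{N}}\Big\}.$$

**Theorem 3.1.** For all $G,D>0$, $\rho\ge0$, $\nu\in[0,2G]$, $\sigma\in[0,D]$, $d,m\ge1$ and $n\ge2$,
$$\mathfrak M\asymp R(\sigma,n)+R(D,mn).$$

The first term is the cost of learning a task when $w_*$ is known. The second is the cost of learning one task on the whole domain from all $mn$ examples. No term of the form $1/\sqrt m$ or $1/m$ is needed, although the tasks may have unrelated data distributions.

The dependence on the dimension has a threshold. Take $\nu=2G$ and $\rho D\le G$. For a target risk $\epsilon\gg\rho D^2$, the problem is as easy as a convex one. For $\epsilon\ll\rho D^2$, every algorithm needs $mn\gtrsim\rho GD^3d/\epsilon^2$. Hence no dimension-free argument, whether based on stability or not, can give excess risk much below $\rho D^2$.

In the window $\rho\sigma^2\ll\epsilon\ll\rho D^2$, meta-learning removes the dimension from the per-task cost. A task learned alone needs a sample that grows linearly with $d$. Given enough training tasks, $n\asymp1+(G\sigma/\epsilon)^2$ suffices.

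The lower bound follows from a single-task statement.

**Lemma 3.2.** For every $r\in(0,D]$ and $N\ge1$, there are a problem whose domain is the ball of radius $r$ and a prior over tasks with the following property. Every learner given $N$ examples of a task drawn from the prior has expected excess risk $\gtrsim R(r,N)$.

In Feldman's convex example, a learner can avoid all the caps by staying near the origin. We use weak convexity to place a well of depth about $\omega_r$ in each cap, so that the learner must choose one. Rare examples of height about $h_r$ then hide which well is best.

## 4 Attaining the Minimax Risk

Let $\varepsilon=\max\{R(\sigma,n),R(D,mn)\}$. We use different algorithms on the two sides of the threshold $\omega_D$.

### 4.1 Convex and Nearly Convex Losses

Above the threshold we can afford to convexify the loss. A variant of Reptile with meta step size $1/2$ is then optimal.

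> **Algorithm 1: One-Pass Meta-Learning**
>
> *Adaptation from $w$.* Set $x_1=w$ and $x_{i+1}=\Pi_{\mathcal W}(x_i-\eta g_i)$, where $g_i\in\partial\ell(x_i,z_i)+\rho x_i$. Return $\frac1n\sum_{i=1}^nx_i$.
>
> 1. Choose any $w_1\in\mathcal N_{D/m}$.
> 2. For $j=1,\dots,m$, adapt from $w_j$ on $\mathcal S_j$ and let $y_j=x_{n+1}$. Let $w_{j+1}$ be the point of $\mathcal N_{D/m}$ nearest to $(w_j+y_j)/2$.
> 3. Output the pre-trained model $w_I$, where $I$ is uniform on $\{1,\dots,m\}$.

**Theorem 4.1.** Suppose $\rho D\le G$. With $\eta=G^{-1}\sqrt{(\sigma^2+D^2/m)/n}$, Algorithm 1 uses a model of $\lceil d\log_2(3m)\rceil$ bits and has excess transfer risk at most
$$10G\sqrt{\frac{\sigma^2+D^2/m}{n}}+\frac{\rho D^2}2.$$

### 4.2 Weakly Convex Losses Below the Threshold

We expand each loss around a minimizer of its task. The linear part concentrates at a dimension-free rate. The remainder can be made non-negative by adding $\mathcal O(\omega_r)$, so its variance is controlled by its mean. The next lemma uses this fact, in the spirit of offset complexity bounds [Liang et al., 2015].

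**Lemma 4.2.** Let $U$ be a subset of a ball of radius $r$ in $\mathbb R^d$. Let $f_1,\dots,f_N:U\to[0,h]$ be independent random $(h/r)$-Lipschitz functions, with average $\widehat F$ and $F=\mathbb E\widehat F$. For every $\delta\in(0,1]$,
$$\mathbb E\sup_{v\in U}\big[(1-\delta)F(v)-\widehat F(v)\big]\lesssim\frac{hd}{\delta N}.$$

This lets us analyze the proximal update even when $\lambda$ is too small to make it convex.

**Lemma 4.3.** There is a universal constant $C_0\ge2$ with the following property. Let $s>0$ and $\lambda\ge C_0R(s,N)/s^2$. For every $w\in\mathcal W$ and every task $\mathcal D$ with minimizer $u_*$, the update $\hat u=u(w,\mathcal S)$ with $\mathcal S\sim\mathcal D^N$ satisfies
$$\mathbb E\big[\mathcal E(\hat u,\mathcal D)+\lambda\|\hat u-w\|^2\big]\lesssim\lambda\big(\|w-u_*\|^2+s^2\big).$$

Taking $s=D$, Lemmas 3.2 and 4.3 show that $R(D,N)$ is the single-task minimax rate.

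For meta-learning, we select the meta-parameter on held-out data, as in Rajeswaran et al. [2019]. We keep a proximal penalty in the selection criterion, and we let the test task take part in the selection.

> **Algorithm 2: Pooled Proximal Meta-Learning**
>
> 1. Define $s\in[\sigma,D]$ by $R(s,n)=\varepsilon$, and set $\lambda=2C_0\varepsilon/s^2$.
> 2. Call the test sample $\mathcal S_{m+1}$. Split every $\mathcal S_j$ into a support set $\mathcal P_j$ of size $\lfloor n/2\rfloor$ and a query set $\mathcal Q_j$ of size $\lceil n/2\rceil$.
> 3. With $u_j(v)=u(v,\mathcal P_j)$, let $\hat v$ minimize $\sum_{j=1}^{m+1}\big[L(u_j(v),\mathcal Q_j)+\lambda\|u_j(v)-v\|^2\big]$ over $v\in\mathcal N_s$.
> 4. Return $u_{m+1}(\hat v)$.

The number $s$ exists and is positive, because $R(\cdot,n)$ is continuous and increasing, $\varepsilon>0$, and $R(\sigma,n)\le\varepsilon\le R(D,n)$.

**Theorem 4.4.** If $\varepsilon<\omega_D$, then Algorithm 2 has excess transfer risk $\lesssim\varepsilon$.

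## 5 Implications for Pre-Training and Robustness

### 5.1 The Size of the Pre-Trained Model

Algorithm 1 keeps one vector, while Algorithm 2 revisits the training data at test time. The next theorem shows that this difference is unavoidable.

**Theorem 5.1.** Let $d\ge256$, $n\le d/16$, $b\ge1$ and $\log(8b)\le d/32$. Then
$$\mathfrak M_b\gtrsim\omega_D\min\Big\{1,\ \frac d{m\log(8b)}\Big\}.$$
This holds even if the loss is smooth, all tasks share a minimizer, and the meta-learner is given the distributions $\mathcal D_1,\dots,\mathcal D_m$ exactly.

In the hard instance, the training tasks leave exponentially many plausible models. A new task could quickly find a good one among them, but no short string describes enough of them. As in Feldman [2016], the examples have exponentially long descriptions, so storing them is not a way around the bound.

The dependence on $b$ is attained by keeping a list of initializations. We choose the list by exponential weights over tasks, a method used for lifelong learning by Alquier et al. [2017].

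> **Algorithm 3: Pre-Training a List of Initializations**
>
> 1. Set $s=\max\{\sigma,\alpha D\}$ and $\lambda=2C_0R(s,n)/s^2$. Define $\mathcal P_j,\mathcal Q_j,u_j(v)$ as in Algorithm 2, and let $c_j(v)=L(u_j(v),\mathcal Q_j)/(2GD)$.
> 2. Let $\pi_1$ be uniform on $\mathcal N_{\alpha D}$, and let $\pi_{j+1}(v)\propto\pi_j(v)e^{-\tau c_j(v)}$.
> 3. Draw $I$ uniformly from $\{1,\dots,m\}$. Store $K$ independent draws from $\pi_I$, and let $\hat\pi$ be their empirical distribution.
> 4. At test time, draw $v$ with probability proportional to $\hat\pi(v)e^{-\tau c_{m+1}(v)}$ and return $u_{m+1}(v)$.

**Theorem 5.2.** Let $\alpha\in(0,1/2]$ and $b\ge(d/\alpha)^4$, and define
$$m_*=\frac d{\alpha\min\{\alpha n,\log b\}}.$$
With $\tau=\frac18\min\{\alpha n,\log b\}$ and $K=\lfloor\alpha b/(3d)\rfloor$, Algorithm 3 uses a $b$-bit model. If $m\ge m_*\log(3/\alpha)$, its excess transfer risk is $\lesssim R(\sigma,n)+\alpha GD$.

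**Corollary 5.3.** There is a universal $c>0$ with the following property. Let $\rho D\ge G$, $d\ge256$, $2\le n\le d/16$, $\alpha\le c$ and $b\ge(d/\alpha)^4$. Then $\mathfrak M_b\le\alpha GD$ implies $m\ge c\,m_*$.

Thus, in the worst case, a $b$-bit model can use only about $(\log b)/\alpha$ examples from each training task. At constant accuracy, access to the training data reduces the number of tasks needed to $\Theta(d/n)$. Matching this by pre-training requires $e^{\Omega(n)}$ bits. By Theorem 4.1, convex losses show no such gap.

### 5.2 Adversarially Robust Meta-Learning

Let $\ell(\cdot,z)$ be $G$-Lipschitz and $\rho$-smooth. Let $\mathcal B(z)$ be a compact set of perturbations of $z$, with $\ell$ and $\nabla\ell$ jointly continuous. The robust loss is $\tilde\ell(w,z)=\max_{z'\in\mathcal B(z)}\ell(w,z')$. We say that the attack has *strength* $\nu$ if $\|\nabla\ell(w,z')-\nabla\ell(w,z'')\|\le\nu$ for all $w$, all $z$ and all $z',z''\in\mathcal B(z)$. Risk and spread are now defined using $\tilde\ell$.

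**Corollary 5.4.** Over this class, the minimax robust excess transfer risk is $\asymp R(\sigma,n)+R(D,mn)$, with $h_r=\omega_r+\nu r$. The lower bound holds for $\ell_2$-bounded perturbations of the input.

Comparing with $\nu=0$ gives the price of robustness. The dimension-free terms and the thresholds are unchanged. At each scale $r\in\{\sigma,D\}$ with $\omega_r>0$, the dimension is multiplied by $1+\nu r/\omega_r$.

## 6 Conclusion

We determined the minimax excess transfer risk for weakly convex meta-learning, including the convex, smooth and adversarially robust cases. All $mn$ examples can be pooled. Below the non-convexity threshold, however, a compact pre-trained model cannot always carry the result.

Several questions remain. Algorithms 2 and 3 take exponential time and use the problem parameters, so it is natural to ask which subclasses admit efficient and adaptive methods. Our bounds for $b$-bit models differ by a factor $\log(1/\alpha)$, and we have not determined the exact trade-off when $\rho D\ll G$ or $n\gg d$.

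# Supplementary Material

We repeatedly use three elementary facts. The ratios $\omega_r/r$ and $h_r/r$ are non-decreasing in $r$. The ratios $\omega_r/r^2$ and $h_r/r^2$ are non-increasing. Finally, $h_r\le3Gr$.

## A Missing Proofs of Section 3

**The hard loss.** Let $\rho>0$, let $\mathcal W$ be the ball of radius $r$, and put $\bar\rho=\omega_r/r^2$. Then $\bar\rho\le\rho$ and $\bar\rho r\le G$.

Choose $V\subset\{\pm r/\sqrt d\}^d$ greedily so that $\langle v,v'\rangle\le r^2/2$ for distinct $v,v'\in V$. By Hoeffding's inequality, each chosen point excludes at most an $e^{-d/8}$ fraction of the cube. Hence $|V|\ge e^{d/8}$. Define
$$t_v(w)=\Big(\frac{\langle v,w\rangle}r-0.9r\Big)_+,\qquad\chi_v=\frac{\nu t_v+\bar\rho t_v^2}4,\qquad\varphi(w)=1-\sum_{v\in V}\Big(1-\frac{400\|w-v\|^2}{r^2}\Big)_+^2.$$
An example is a set $Z\subset V$. With $\kappa=\omega_r/6400$, its loss is
$$\ell(w,Z)=\kappa\varphi(w)+\sum_{v\in V\setminus Z}\chi_v(w).\tag{3}$$

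Call $\{w:\|w-v\|\le r/20\}$ the *well* of $v$, and $\{w:\langle v,w\rangle\ge0.9r^2\}$ its *cap*. Each well lies in its cap. Within the ball of radius $1.01r$ the caps are disjoint, since $\langle v+v',w\rangle\le1.01\sqrt3\,r^2<1.8r^2$.

On that ball, $\kappa\varphi$ and the quadratic part of the sum in (3) are each $\bar\rho/2$-smooth. The remaining part is convex and $\nu/4$-Lipschitz. So $\ell$ is $\rho$-weakly convex and satisfies (1). Its Lipschitz constant is at most $\bar\rho r/80+0.06\bar\rho r+\nu/4\le G$.

Put $\bar\chi=\chi_v(v)=\nu r/40+\omega_r/400$, so that $\bar\chi\asymp h_r$. On the well of $v$ we have $\chi_v\ge\bar\chi/4$. Also $\varphi\ge0$, with $\varphi=0$ on $V$ and $\varphi=1$ outside the wells.

*Proof of Lemma 3.2.* It suffices to obtain each of the two terms of $R$ separately.

For the first, take $\ell(w,z)=Gzw_1$, where $z\in\{\pm1\}$ has mean $\pm1/(4\sqrt N)$ with a uniformly random sign. By Pinsker's inequality, the two laws of the sample are within total variation distance $1/2$. With probability at least $1/4$, the output therefore has $w_1\mathbb Ez\ge0$. Its excess risk is then at least $Gr/(4\sqrt N)$.

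If $\rho=0$ or $d<23$, the second term is at most a constant times the first. Otherwise use (3), and set
$$q=\kappa/\bar\chi\le1,\qquad\delta=\min\Big\{\frac12,\sqrt{\frac d{128Nq}}\Big\}.$$
Draw $\theta$ uniformly from $V$. Under the task $\mathcal D_\theta$, we have $Z=V$ with probability $1-q$. With probability $q$, the set $Z$ contains $\theta$ with probability $\frac12+\delta$ and each other point with probability $\frac12$, all independently.

We claim that every $w$ outside the well of $\theta$ has excess risk at least $\kappa\delta/4$.

- If $w$ lies in no well, its risk is at least $\kappa$, while the risk of $\theta$ is at most $q\bar\chi/2=\kappa/2$.
- If $w$ lies in the well of $v\ne\theta$, apply an orthogonal map taking $v$ to $\theta$. This lowers the risk by exactly $q\delta\chi_v(w)\ge\kappa\delta/4$.

The KL divergence from $\mathcal D_\theta$ to the corresponding law with $\delta=0$ is at most $4q\delta^2$. So the sample has mutual information at most $4Nq\delta^2\le d/32$ with $\theta$. By Fano's inequality, the learner finds the well of $\theta$ with probability at most $(d/32+\log2)/(d/8)\le1/2$.

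The expected excess risk is therefore at least $\kappa\delta/8$. Since $q\asymp\omega_r/h_r$, this is $\gtrsim\min\{\omega_r,\sqrt{\omega_rh_rd/N}\}$. ∎

*Proof of Theorem 3.1.* Apply Lemma 3.2 with $r=D$ and $N=(m+1)n$, and let $\mu$ be the point mass at a task drawn from the prior. Its spread is zero, so $\mathfrak M\gtrsim R(D,2mn)\gtrsim R(D,mn)$.

If $\sigma>0$, apply the lemma with $r=\sigma$ and $N=n$, and let $\mu$ be the prior itself. Its spread is at most $\sigma$, and the meta-sample is independent of the test task. Hence $\mathfrak M\gtrsim R(\sigma,n)$.

For the upper bound, use Theorem 4.4 if $\varepsilon<\omega_D$, and Theorem 4.1 if $\varepsilon\ge\omega_D$ and $\rho D\le G$. In the remaining case $\varepsilon\ge GD$, and every output has excess risk at most $2GD$. ∎

## B Missing Proofs of Section 4

*Proof of Theorem 4.1.* The loss $\ell+\frac\rho2\|\cdot\|^2$ is convex, and $\|g_i\|\le2G$. The standard projected gradient inequality on task $j$ gives
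$$\sum_{i=1}^n\langle g_i,x_i-u_j^*\rangle\le\frac{\|w_j-u_j^*\|^2-\|y_j-u_j^*\|^2}{2\eta}+2\eta nG^2.$$
With $a=w_j-y_j$, the numerator equals
$$2\big(\|w_j-w_*\|^2-\|w_j-\tfrac a2-w_*\|^2\big)+2\langle a,w_*-u_j^*\rangle-\tfrac12\|a\|^2.$$
The last two terms sum to at most $2\|w_*-u_j^*\|^2$. Rounding $w_j-a/2$ to $w_{j+1}$ changes its squared distance from $w_*$ by at most $4D^2/m$. The numerators therefore have expected sum at most $16D^2+2m\sigma^2$.

By convexity and online-to-batch conversion, the expected convexified risk of the adapted model, minus that of $u_j^*$ and averaged over $j$, is at most
$$\frac{8D^2/m+\sigma^2}{\eta n}+2\eta G^2\le10G\sqrt{\frac{\sigma^2+D^2/m}n}.$$
Since $w_j$ is independent of task $j$ and its sample, the same bound holds for $w_I$ on the test task. Removing the added quadratic costs at most $\rho D^2/2$. ∎

**A maximal inequality.** Let $A$ be a finite set. For each $a\in A$, let $X_1^a,\dots,X_N^a$ be independent with $|X_i^a|\le1/t$. Then
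$$\mathbb E\max_{a\in A}\frac1N\sum_{i=1}^N\Big(\mathbb EX_i^a-X_i^a-t\,\mathbb E(X_i^a)^2\Big)\le\frac{\log|A|}{tN}.\tag{4}$$
Indeed, $e^{-x}\le1-x+x^2$ for $|x|\le1$, so the exponential of $t$ times each sum has mean at most one. Sum over $a$ and apply Jensen's inequality.

*Proof of Lemma 4.2.* By continuity and monotone convergence, we may assume that $U$ is finite. For $k\ge1$, partition $U$ into at most $(1+2^{k+2})^d$ cells of diameter at most $2^{-k}r$. Let $v_k$ minimize $F$ over the cell containing $v$. Then $F(v_k)\le F(v)$, and $v_k=v$ for large $k$.

Set $X_i^{k,v}=f_i(v_k)-f_i(v_{k-1})$, with the convention $f_i(v_0)=0$. We have $|X_i^{k,v}|\le b_k:=3h2^{-k}$. Because the $f_i$ are non-negative,
$$\frac1N\sum_i\mathbb E(X_i^{k,v})^2\le b_k\big(F(v_k)+F(v_{k-1})\big)\le2b_kF(v).$$
There are $e^{\mathcal O(dk)}$ pairs $(v_k,v_{k-1})$. Applying (4) with $t=\delta/(4k^2b_k)$ gives
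$$\mathbb E\max_v\Big[\frac1N\sum_i\big(\mathbb EX_i^{k,v}-X_i^{k,v}\big)-\frac\delta{2k^2}F(v)\Big]\lesssim\frac{k^32^{-k}hd}{\delta N}.$$
Sum over $k$, using $\sum_k1/(2k^2)\le1$. ∎

**Decomposition of the loss.** Fix a task $\mathcal D$ with minimizer $u_*$. This point also minimizes the convex function $L(\cdot,\mathcal D)+\frac\rho2\|\cdot-u_*\|^2$ over $\mathcal W$. The subdifferential of an expectation of finite convex functions is the expectation of their subdifferentials [Bertsekas, 1973]. Hence there is a measurable $g(z)\in\partial\ell(u_*,z)$ with $\langle\mathbb Eg(z),u-u_*\rangle\ge0$ for all $u\in\mathcal W$. Define
$$B(u,z)=\ell(u,z)-\ell(u_*,z)-\langle g(z),u-u_*\rangle+2\omega_{\|u-u_*\|}.$$

Weak convexity and the Lipschitz property give $B\ge0$. On $\{u\in\mathcal W:\|u-u_*\|\le r\}$, the first three terms together have Lipschitz constant at most $\min\{\nu+\rho r,2G\}\le\nu+2\omega_r/r$. The last term has Lipschitz constant at most $4\omega_r/r$. Thus, on this set,
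$$B(\cdot,z)\text{ is }\tfrac{6h_r}r\text{-Lipschitz},\qquad0\le B\le6h_r,\qquad B(u,\mathcal D)\le\mathcal E(u,\mathcal D)+2\omega_r.\tag{5}$$

For a sample $\mathcal S$, let $\Delta(u)=B(u,\mathcal D)-B(u,\mathcal S)$. Let $\xi$ be $\mathbb Eg$ minus the average of $g$ over $\mathcal S$. Then $\mathbb E\xi=0$, $\mathbb E\|\xi\|^2\le G^2/|\mathcal S|$, and
$$\mathcal E(u,\mathcal D)=L(u,\mathcal S)-L(u_*,\mathcal S)+\langle\xi,u-u_*\rangle+\Delta(u).\tag{6}$$

*Proof of Lemma 4.3.* The assumption on $\lambda$ implies $G^2/N\le\lambda^2s^2$. There are three cases.

*Case 1: $\lambda\ge2\rho$.* The objective (2) is $\lambda/2$-strongly convex. If replacing one example changes $\hat u$ to $\hat u'$, then $\frac\lambda2\|\hat u-\hat u'\|^2\le\frac{2G}N\|\hat u-\hat u'\|$. By uniform stability, the expected generalization gap is at most $4G^2/(\lambda N)\le4\lambda s^2$. Comparing the objective at $\hat u$ and at $u_*$ proves the claim.

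*Case 2: $\lambda\ge G/s$.* Comparing the objective at $\hat u$ and at $w$ gives $\|\hat u-w\|\le2G/\lambda\le2s$. So $\mathcal E(\hat u,\mathcal D)\le\lambda s(2s+\|w-u_*\|)$, which suffices.

*Case 3: neither holds.* Put $\bar\rho=\omega_s/s^2$, so that $\lambda<2\bar\rho$. Since $C_0\ge2$, the minimum in $R(s,N)$ must be attained by its second entry. For every $r\ge s$, this gives
$$\frac{h_rd}N\le\frac{r^2}{s^2}\cdot\frac{h_sd}N\le\frac{\lambda^2r^2}{C_0^2\bar\rho}.$$
Let $\delta=\lambda/(128\bar\rho)$, and define
$$Y_r=\sup_{u\in\mathcal W,\ \|u-u_*\|\le r}\big[\Delta(u)-\delta B(u,\mathcal D)\big].$$
By (5) and Lemma 4.2, $\mathbb EY_r\le\lambda r^2/128$ when $C_0$ is large enough.

Replacing one example changes $Y_r$ by at most $18Gr/N$. McDiarmid's inequality therefore gives $\mathbb E(Y_r-\mathbb EY_r)^4\lesssim G^4r^4/N^2\le\lambda^4s^4r^4$. Since $(y-a)_+\le y^4/a^3$ for $a>0$,
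$$\mathbb E(Y_r-\lambda r^2/64)_+\lesssim\lambda s^4/r^2.$$
Let $Y$ be the sum of these positive parts over $r=s,2s,4s,\dots$. Then $\mathbb EY\lesssim\lambda s^2$.

Write $x=\|\hat u-u_*\|$ and $\mathcal E=\mathcal E(\hat u,\mathcal D)$. Take the smallest $r\ge x$ in this sequence, so that $r^2\le4x^2+s^2$. Using (5) and $2\delta\omega_r\le\lambda r^2/64$,
$$\Delta(\hat u)\le\delta\mathcal E+\frac{\lambda r^2}{32}+Y\le\frac{\mathcal E}4+\frac{\lambda x^2}8+\lambda s^2+Y.$$
Optimality of $\hat u$, together with $\|\hat u-w\|^2\ge x^2/2-\|w-u_*\|^2$, gives
$$L(\hat u,\mathcal S)-L(u_*,\mathcal S)\le\lambda\|w-u_*\|^2-\lambda x^2/4.$$
Also $\|\xi\|x\le\lambda x^2/16+4\|\xi\|^2/\lambda$. Substituting these three bounds into (6) yields
$$\tfrac34\mathcal E+\tfrac\lambda{16}x^2\le\lambda\|w-u_*\|^2+\lambda s^2+Y+4\|\xi\|^2/\lambda.$$
Take expectations and use $\|\hat u-w\|^2\le2x^2+2\|w-u_*\|^2$. ∎

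*Proof of Theorem 4.4.* Write $\omega=\omega_D$ and $h=h_D$, and let $\operatorname{avg}$ denote the average over $j=1,\dots,m+1$. Let $N\ge mn/2$ be the total number of query examples. Since $R(D,mn)\le\varepsilon<\omega$,
$$\omega hd/N\le2\varepsilon^2.\tag{7}$$
Put $\mathcal E_j(v)=\mathcal E(u_j(v),\mathcal D_j)$ and
$$J(v)=\operatorname{avg}\big[\mathcal E_j(v)+\lambda\|u_j(v)-v\|^2\big].$$
Define $\widehat J$ in the same way, with $L(u_j(v),\mathcal Q_j)-L(u_j^*,\mathcal Q_j)$ in place of $\mathcal E_j(v)$. Then $\hat v$ minimizes $\widehat J$. We will show that
$$\mathbb E\max_{v\in\mathcal N_s}\big[\tfrac14J(v)-\widehat J(v)\big]\lesssim\varepsilon.\tag{8}$$

First we check that (8) suffices. Choose $v_*\in\mathcal N_s$ within distance $s$ of $w_*$. Lemma 4.3 applies to the support sets, since $R(s,\lfloor n/2\rfloor)\le2R(s,n)$. It gives $\mathbb E\widehat J(v_*)=\mathbb EJ(v_*)\lesssim\lambda s^2\lesssim\varepsilon$. By (8) and $\widehat J(\hat v)\le\widehat J(v_*)$, we get $\mathbb EJ(\hat v)\lesssim\varepsilon$. The tasks are exchangeable and $\hat v$ is symmetric in them, so $\mathbb E\,\mathcal E_{m+1}(\hat v)\le\mathbb EJ(\hat v)$.

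To prove (8), condition on the tasks and the support sets. The maps $u_j$ need not be continuous, so we introduce Lipschitz substitutes. If $\lambda\ge2\rho$, let $p_j=u_j$. Otherwise let
$$p_j(v)=\operatorname*{argmin}_{u\in\mathcal W}\ L(u,\mathcal D_j)+\rho\|u-v\|^2.$$
In both cases $p_j$ is the proximal map of a $\rho$-weakly convex function with parameter at least $2\rho$, so it is $2$-Lipschitz. Moreover, $\mathcal E(p_j(v),\mathcal D_j)\le\mathcal E_j(v)+\min\{4\rho D^2,2GD\}$.

Let $B_j,\xi_j,\Delta_j$ be the quantities in (6) for $\mathcal D_j$ and $\mathcal Q_j$. By (5) with $r=2D$, the function $B_j$ is $(12h/D)$-Lipschitz and at most $24h$ on $\mathcal W$, and
$$B_j(u_j(v),\mathcal D_j)\le\mathcal E_j(v)+8\omega,\qquad B_j(p_j(v),\mathcal D_j)\le\mathcal E_j(v)+12\omega.\tag{9}$$
By (6), $J-\widehat J=T_1+T_2+T_3$, where
$$T_1=\operatorname{avg}\langle\xi_j,u_j(v)-u_j^*\rangle,\quad T_2=\operatorname{avg}\Delta_j(p_j(v)),\quad T_3=\operatorname{avg}\big[\Delta_j(u_j(v))-\Delta_j(p_j(v))\big].$$
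It remains to show $\mathbb E\max_v[T_i-J/4]\lesssim\varepsilon$ for each $i$.

*The term $T_1$.* Writing $u_j(v)-u_j^*=(u_j(v)-v)+v-u_j^*$ gives
$$T_1\le\tfrac14J(v)+\operatorname{avg}\|\xi_j\|^2/\lambda+D\|\operatorname{avg}\xi_j\|-\operatorname{avg}\langle\xi_j,u_j^*\rangle.$$
The last three terms do not depend on $v$. Their total expectation is at most $2G^2/(\lambda n)+GD/\sqrt N\lesssim\varepsilon$.

*The term $T_2$.* Apply Lemma 4.2 to the $N$ functions $v\mapsto B_j(p_j(v),z)$ with $z\in\mathcal Q_j$, taking $\delta=\varepsilon/(4\omega)$. By (9), $\delta F(v)\le J(v)/4+3\varepsilon$. By (7), $hd/(\delta N)\lesssim\varepsilon$.

*The term $T_3$.* This term vanishes unless $\lambda<2\rho$. In that case $\varepsilon\le\rho s^2$. Since also $\varepsilon=R(s,n)\le2Gs$, we have
$$\varepsilon\le2\omega_s\le2\omega s/D.\tag{10}$$
Let $a_j=\|u_j(v)-p_j(v)\|$. The objective defining $p_j$ is $\rho$-strongly convex, so $\frac\rho2a_j^2\le\mathcal E_j(v)+\rho\|u_j(v)-v\|^2$. Hence $\operatorname{avg}a_j^2\le4J(v)/\lambda$, and so $\operatorname{avg}a_j\le s(1+J(v)/\varepsilon)$.

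For $z\in\mathcal Q_j$, let $X=B_j(u_j(v),z)-B_j(p_j(v),z)$. Then $|X|\le12ha_j/D\le24h$. Non-negativity of $B_j$ and (9) give
$$\mathbb EX^2\le\frac{12ha_j}D\big(2\mathcal E_j(v)+20\omega\big).$$
Using $a_j\le2D$ in the first summand, and then (10),
$$\operatorname{avg}\mathbb EX^2\le48hJ(v)+\frac{240h\omega s}D\Big(1+\frac{J(v)}\varepsilon\Big)\le\frac{336h\omega s}D\Big(1+\frac{J(v)}\varepsilon\Big).$$
Apply (4) with $t=\varepsilon D/(1344h\omega s)$, which is at most $1/(24h)$ by (10). Together with (7), this gives
$$\mathbb E\max_v\Big[T_3-\frac{J(v)+\varepsilon}4\Big]\le\frac{d\log(3D/s)}{tN}\lesssim\varepsilon\cdot\frac sD\log\frac{3D}s\lesssim\varepsilon.\qquad∎$$

## C Missing Proofs of Section 5

*Proof of Theorem 5.1.* We may assume $\rho>0$. Use the loss (3) with $r=D$ and $\nu=0$.

For $A\subset V$, let $\mathcal D_A$ be the task in which $Z$ contains all of $A$, and contains each other point independently with probability $1/2$. Its risk is non-negative and vanishes on $A$. Outside the wells of the points of $A$, the risk is at least $\min\{\kappa,\bar\chi/8\}=\kappa$. We say that the learner *succeeds* on $\mathcal D_A$ if its output lies in one of these wells.

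*The task distribution.* Set
$$t=8b,\qquad\beta=2^{-n-4},\qquad k_0=\frac d{32\log t}\ge1,\qquad p=\min\Big\{1,\frac{k_0}{2m}\Big\}.$$
Draw $\theta$ uniformly from $V$. Let $V_0$ contain $\theta$, and each other point independently with probability $\beta$. Given $(\theta,V_0)$, a task $\mathcal D_A\sim\mu$ is generated as follows.

- With probability $1-p$, set $A=V$.
- With probability $p$, the task is *special*. Then $A$ contains $\theta$, and each other point of $V_0$ independently with probability $1/t$.

Every task is minimized by $\theta$, so $\mu$ has spread zero.

By Markov's inequality, with probability at least $p/2$ the test task is special and the number $k$ of special training tasks is at most $k_0$. Condition on any such pattern of special tasks. Let $A_1,\dots,A_k$ be the sets of the special training tasks, and $A_{k+1}$ the set of the test task. We show that the success probability is at most $1/2$. This gives excess transfer risk at least $\kappa p/4$, as required.

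*Removing the common minimizer.* Define a null law for $(V_0,A_1,\dots,A_{k+1})$ by running the same construction without planting $\theta$. Let $X$ count the points that belong to all these sets. Under the null law, $X$ is binomial with mean
$$|V|\,\beta\,t^{-k-1}\ge e^{d/8}\,2^{-d/16-4}\,e^{-d/16}\ge4.$$
The planted law has density $X/\mathbb EX$ with respect to the null law. Their total variation distance is thus at most $1/(2\sqrt{\mathbb EX})\le1/4$. It remains to bound the success probability by $1/4$ under the null law.

*One fixed model.* For $y\in\{0,1\}^b$, let $f_y(A)\in[0,1]$ be the success probability of the adaptation rule on $\mathcal D_A$ when it is given the model $y$. Fix $T\subset V$ and take $A=T\cap V_0$.

Given the $n$ test examples, the memberships of different points in $A$ are independent. Each point has posterior probability at most
$$\frac\beta{\beta+(1-\beta)2^{-n}}\le2^n\beta=\frac1{16}$$
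of belonging to $A$. Since the wells are disjoint,
$$\mathbb E_{V_0}f_y(T\cap V_0)\le1/16\qquad\text{for every $y$ and $T$.}\tag{11}$$

*All models at once.* Let $s_y(V_0)=\mathbb E[f_y(A_{k+1})\mid V_0]$. Given $V_0$, the training tasks are independent of the test task. So the success probability is at most $\mathbb E\max_ys_y(V_0)$, even if the meta-learner knows the training distributions.

We bound this maximum with the averaging device that Hoeffding [1963] used for U-statistics. Assign the points of $V$ independently and uniformly to $t$ parts $T_1,\dots,T_t$, independently of $V_0$. Given $V_0$, each $T_l\cap V_0$ has the law of $A_{k+1}$. Therefore
$$t\,s_y(V_0)=\mathbb E\Big[\sum_{l=1}^tf_y(T_l\cap V_0)\,\Big|\,V_0\Big].$$
Given the partition, the sets $T_l\cap V_0$ are independent. Jensen's inequality, (11), and $e^x\le1+2x$ on $[0,1]$ now give
$$\mathbb Ee^{t\,s_y(V_0)}\le\mathbb E\prod_{l=1}^t\mathbb E\big[e^{f_y(T_l\cap V_0)}\mid T_1,\dots,T_t\big]\le(1+\tfrac18)^t\le e^{t/8}.$$
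Consequently,
$$\mathbb E\max_ys_y(V_0)\le\frac1t\log\big(2^be^{t/8}\big)=\frac{\log2}8+\frac18\le\frac14.\qquad∎$$

*Proof of Theorem 5.2.* A point of $\mathcal N_{\alpha D}$ takes at most $3d/\alpha$ bits, so the list fits in $b$ bits. Define
$$\hat c_j(v)=c_j(v)-\frac{L(u_j^*,\mathcal Q_j)}{2GD},\qquad\bar c_j(v)=\frac{\mathcal E(u_j(v),\mathcal D_j)}{2GD},\qquad\Lambda_j(\pi)=-\frac1\tau\log\mathbb E_{v\sim\pi}e^{-\tau\hat c_j(v)}.$$
Replacing $c_j$ by $\hat c_j$ does not change the algorithm. Given the task and its support set, $\hat c_j(v)$ is an average of at least $n/2$ independent variables in $[-1,1]$ with mean $\bar c_j(v)$. Hence $\mathbb Ee^{\tau(\bar c_j(v)-\hat c_j(v))}\le e^{\tau^2/n}$.

*The weights.* Let $v_*\in\mathcal N_{\alpha D}$ be within $\alpha D$ of $w_*$. The normalizing constants of the weights telescope, so
$$\sum_{j=1}^m\Lambda_j(\pi_j)\le\sum_{j=1}^m\hat c_j(v_*)+\frac{\log|\mathcal N_{\alpha D}|}\tau.$$
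Each $\pi_j$ is independent of task $j$ and its sample. Lemma 4.3 and the assumption on $m$ therefore give
$$\mathbb E\Lambda_{m+1}(\pi_I)\lesssim\frac{R(s,n)}{GD}+\alpha.$$

*The list.* Condition on $\pi_I$ and the test data. Let $W=\mathbb E_{v\sim\hat\pi}e^{-\tau\hat c_{m+1}(v)}$, and let $\bar W$ be its mean over the $K$ draws. Then $W\ge e^{-\tau}$ and $\operatorname{Var}W\le e^\tau\bar W/K$. So
$$\mathbb E\log\frac{\bar W}W\le\mathbb E\frac{\bar W}W-1=\mathbb E\frac{(W-\bar W)^2}{W\bar W}\le\frac{e^{2\tau}}K.$$
Replacing $\pi_I$ by $\hat\pi$ thus increases $\mathbb E\Lambda_{m+1}$ by at most $e^{2\tau}/(\tau K)$. This is at most $48\alpha$, because $e^{2\tau}\le b^{1/4}$, $\tau\ge\alpha/8$, $K\ge\alpha b/(6d)$ and $b\ge(d/\alpha)^4$.

*The test-time draw.* Let $\pi'$ be the distribution sampled in step 4. It satisfies $\mathbb E_{\pi'}\hat c_{m+1}+\mathrm{KL}(\pi'\|\hat\pi)/\tau=\Lambda_{m+1}(\hat\pi)$. The Donsker–Varadhan inequality gives
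$$\mathbb E_{\pi'}\bar c_{m+1}\le\Lambda_{m+1}(\hat\pi)+\frac1\tau\log\mathbb E_{\hat\pi}e^{\tau(\bar c_{m+1}-\hat c_{m+1})}.$$
The last term has expectation at most $\tau/n\le\alpha$. Combine the three bounds, multiply by $2GD$, and use $R(s,n)\le R(\sigma,n)+2\alpha GD$. ∎

*Proof of Corollary 5.3.* Here $\omega_D=GD$. Theorem 3.1 gives $\mathfrak M_b\ge\mathfrak M\gtrsim GD\min\{1,\sqrt{d/(mn)}\}$. For small enough $c$, this forces $m\gtrsim d/(\alpha^2n)$.

If $\log(8b)\le d/32$, Theorem 5.1 also forces $m\gtrsim d/(\alpha\log b)$. Otherwise $\log b\gtrsim d\ge\alpha n$, and the first bound already gives $m\gtrsim m_*$. ∎

*Proof of Corollary 5.4.* As Wang and Arora [2024] observe, a maximum of $G$-Lipschitz, $\rho$-smooth functions is $G$-Lipschitz and $\rho$-weakly convex. By Danskin's theorem, the subgradients of $\tilde\ell(\cdot,z)$ at $w$ are convex combinations of gradients $\nabla\ell(w,z')$ with $z'\in\mathcal B(z)$. So $\tilde\ell$ satisfies (1), and Theorem 3.1 gives the upper bound.

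For the lower bound, the linear instance in Lemma 3.2 is already smooth. It remains to write (3) as a robust loss. Let
$$C_Z=\{u:\|u\|\le1.01r,\ t_v(u)=0\text{ for all }v\notin Z\}.$$
Since the caps are disjoint, $\sum_{v\notin Z}t_v(w)=\operatorname{dist}(w,C_Z)$ whenever $\|w\|\le1.01r$. For an input $x$ in the unit ball and a label $Z$, define
$$\ell_0(w,(x,Z))=\kappa\varphi(w)+\frac{\bar\rho}4\sum_{v\notin Z}t_v(w)^2+\frac\nu4\Big(\langle x,w\rangle-\max_{u\in C_Z}\langle x,u\rangle\Big).$$
This loss is $G$-Lipschitz and $\rho$-smooth in $w$. Let every clean input be $x=0$, and let the adversary choose any $\|x\|\le1$. The attack has strength at most $\nu/2$. By the dual formula for the distance to a convex set, the robust loss is exactly (3). The lower bound of Theorem 3.1 therefore applies. ∎
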